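\documentclass[11pt,letterpaper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{On the Complexity of Bilevel Linear Programs\\ with a Prescribed Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which restrictions on the follower make bilevel linear programs polynomially solvable. First, we prove a lower bound for \emph{every individual follower}: if its value function has $N$ linear pieces, then satisfiability of circuits with $\lfloor\log_2N\rfloor$ inputs reduces to min-max problems with exactly this follower and no coupling constraints. A refined count plays the same role for pessimistic problems. Under a nonuniform exponential time hypothesis, this characterizes all tractable classes of followers, up to preprocessing in the optimistic case. Under the strong version of the hypothesis, enumerating the pieces has the optimal exponent on every other class. Second, we make the characterization explicit for classes of follower constraint matrices that are closed under taking submatrices. The optimistic problem is polynomially solvable if the matrices are bounded-rank perturbations of generalized upper bound matrices. The pessimistic problem is polynomially solvable if, after deleting slack-like columns, they have boundedly many rows up to positive scaling. In all other cases, under a mild condition on the encoding length of the entries, the problems are $\mathrm{NP}$-hard under nonuniform reductions. This identifies the matrix classes on which the pessimistic problem is hard while the optimistic one is easy.
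\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The study of a hard problem usually begins with a list of easy and hard special cases. For a few problems, the list has been replaced by a criterion that covers all restrictions of a given kind. For example, under standard assumptions, restricting the constraint graphs of binary constraint satisfaction problems helps exactly when it bounds their treewidth~\cite{Grohe}, and dynamic programming is close to optimal for every class of graphs~\cite{Marx}.

We give criteria of this kind for \emph{bilevel linear programs} (BLPs). In a BLP, a \emph{leader} takes a decision that determines the right-hand side of a linear program, which is then solved by a \emph{follower}. The follower's solution enters the leader's objective and possibly also \emph{coupling constraints}. Ties are broken for the leader in the \emph{optimistic} version and against the leader in the \emph{pessimistic} version. Both versions are $\mathrm{NP}$-hard~\cite{Hansen,Jeroslow}, even with a single leader variable~\cite{SC}. The search for tractable cases has therefore concentrated on the follower.

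The optimistic problem is polynomially solvable for a fixed number of follower variables~\cite{Deng,Liu} or constraints; see~\cite{KP} and also~\cite{Basu,Buchheim}. Ketkov and Prokopyev~\cite{KP} discovered that the pessimistic problem lacks this symmetry. It is polynomially solvable for a fixed number of follower constraints, but $\mathrm{NP}$-complete for a fixed number of follower variables. Buchheim and Duer~\cite{BD} refined this picture with fixed-parameter algorithms and $\mathrm{W[P]}$-hardness results for several dimension parameters. These results raise three questions. Which other followers are tractable? Can one do better than enumeration, on which all these algorithms rest? When is the pessimistic problem the harder one? We answer them first for arbitrary classes of followers, and then in terms of the follower's constraint matrix.

\subsection{Prescribed Followers}

A \emph{follower} $F=(A,G,h,d,X)$ consists of rational matrices $A$ and $G$ of sizes $m\times p$ and $m\times n$, rational vectors $h$ and $d$, and a rational polytope $X\subseteq\R^p$ given by inequalities. For $x\in X$, its feasible set, value function and reaction set are
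\begin{equation}\label{eq:follower}
Y(x):=\{y\in\R^n_+:Ax+Gy\le h\},\qquad \varphi(x):=\min_{y\in Y(x)}d^\top y,\qquad R(x):=\argmin_{y\in Y(x)}d^\top y .
\end{equation}
The leader is unrestricted. It chooses $x\in X$ together with any number of further variables $u$, subject to a rational polyhedron $Z$:
\begin{align*}
[\textbf{BLP}]:\quad \min_{z=(x,u)\in Z}\ & a_1^\top z+g_1^\top y\\
\text{s.t. }\ & a_j^\top z+g_j^\top y\le\alpha_j,\quad j=2,\dots,L,\\
& y\in R(x).
\end{align*}
We call an instance \emph{zero-sum} if $L=1$ and $g_1=-d$. Such an instance is a min-max problem without coupling constraints, and its optimistic and pessimistic versions coincide.

Let $N(F)$ be the number of linear pieces of $\varphi$. Let $N_L(F)$ be the largest number of pieces obtained by superimposing $L$ linear tie-breaking rules for the follower; see~\eqref{eq:NL}. Our results for prescribed followers are as follows (see Table~\ref{tab:follower}):
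\begin{itemize}
\item Every follower $F$ supplies the leader with $\lfloor\log_2N(F)\rfloor$ free bits, on which the leader can evaluate an arbitrary Boolean circuit. This holds already for zero-sum instances. In the pessimistic case, it supplies $\lfloor\log_2N_L(F)\rfloor$ bits.
\item Under a nonuniform exponential time hypothesis, a class of followers is therefore tractable if and only if the relevant count is polynomially bounded. No closure property of the class is assumed.
\item Under the strong version of the hypothesis, on no intractable class can the factor $N(F)$ or $N_L(F)$ in the cost of enumeration be lowered to its $(1-\varepsilon)$-th power.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Optimistic version & Pessimistic version\\
\midrule
Running time (Theorem~\ref{thm:alg}) & $N(F)\cdot\poly$ $^{*}$ & $N_L(F)\cdot\poly$\\
Circuit inputs encoded (Theorem~\ref{thm:hard}) & $\lfloor\log_2N(F)\rfloor$ & $\lfloor\log_2N_L(F)\rfloor$\\
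Tractable classes (Corollary~\ref{cor:follower}) & $N(F)\le\poly(\langle F\rangle)$ $^{*}$ & $N_L(F)\le\poly(\langle F\rangle+L)$\\
\bottomrule
\end{tabular}
\caption{Complexity for a prescribed follower $F$ of encoding length $\langle F\rangle$. Entries with an asterisk allow preprocessing of $F$, which is unnecessary if the follower's optimal solution is always unique.}
\label{tab:follower}
\end{table}

To our knowledge, each earlier hardness proof designs its own follower. For instance, Disser and Skutella~\cite{DS} modify networks on which parametric flow algorithms take exponentially many steps so that they encode a partition problem. Ketkov and Prokopyev~\cite{KP} turn these networks into hard BLPs. Theorem~\ref{thm:hard} shows that no such design is needed once the leader may use auxiliary variables. Any efficiently constructible family of parametric linear programs with exponentially many pieces, such as that of Murty~\cite{Murty}, gives BLPs that are $\mathrm{NP}$-hard under randomized reductions.

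\subsection{Prescribed Constraint Matrices}

Bounds on $m$ and $n$ restrict only the matrix $G$. For restrictions of this type, the counts above are governed by two algebraic parameters. Call a column \emph{slack-like} if it is nonnegative and has at most one nonzero entry. Matrices with only slack-like columns are those of generalized upper bound constraints~\cite{DVS}. Define
\begin{align*}
\rho(G)&:=\min\{\rank(G-S):\text{ every column of $S$ is slack-like}\},\\
\kappa(G)&:=\text{the number of nonzero rows, counted up to positive multiples,}\\
&\phantom{{}:={}}\text{after the slack-like columns of $G$ have been deleted.}
\end{align*}
Note that $\rho(G)\le\kappa(G)\le m$ and $\rho(G)\le n$. Our results for prescribed matrices are as follows (see Table~\ref{tab:matrix}):
\begin{itemize}
\item For every matrix $G$, the largest value of $N(F)$ among followers with this matrix lies between $2^{\Omega(\rho)}$ and $(m+n)^{O(\rho)}$.
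\item For every matrix $G$ and $L\ge\kappa$, the largest value of $N_L(F)$ lies between $2^{\Omega(\sqrt\kappa)}$ and $(m+n)^{O(\kappa^2)}$.
\item Both lower bounds are witnessed by small submatrices. This yields a dichotomy for classes that are closed under taking submatrices.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Class of matrices & Example & Optimistic version & Pessimistic version\\
\midrule
$\kappa$ bounded & fixed $m$ \cite{KP} & $\mathrm P$ & $\mathrm P$\\
$\rho$ bounded, $\kappa$ unbounded & fixed $n\ge2$ (cf.\ \cite{KP}) & $\mathrm P$ & $\mathrm{NP}$-hard\\
$\rho$ unbounded & all matrices \cite{Jeroslow} & $\mathrm{NP}$-hard & $\mathrm{NP}$-hard\\
\bottomrule
\end{tabular}
\caption{Complexity for classes closed under taking submatrices (Corollary~\ref{cor:matrix}). Hardness is under nonuniform reductions and Assumption~\textbf{A2}.}
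\label{tab:matrix}
\end{table}

Thus the tractable pessimistic case found in~\cite{KP} is the only one, apart from zero rows, repeated rows and slack-like columns. The optimistic problem has larger tractable classes, in which $m$, $n$ and $\rank G$ are all unbounded. For example, a continuous knapsack follower with constraints $y\le b$ and $\mathbf 1^\top y\le b_0$ has $\rho\le1$ and, for $n\ge2$, $\kappa=n+1$. These statements refer to the format~\eqref{eq:follower} with arbitrary $A$, $h$ and $d$. As shown in~\cite{BD}, the format matters in such classifications.

Section~\ref{sec:follower} treats prescribed followers and Section~\ref{sec:matrix} treats prescribed matrices. Each gives the algorithmic results before the hardness results. Section~\ref{sec:conclusion} lists some remaining questions.

\textbf{Notation.} We write $\langle\cdot\rangle$ for binary encoding length, $e_i$ for a unit vector and $\mathbf 1$ for the all-ones vector. The $i$-th row of $G$ is $G_i$, and $G_{IJ}$ is the submatrix with rows $I$ and columns $J$. The symbol $\poly$ denotes a polynomial that does not depend on the instance. Without an argument, it is evaluated at the input length.

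\section{Complexity for a Prescribed Follower}\label{sec:follower}

\subsection{Problem Definition and Value Functions}

We assume the following throughout.
\begin{itemize}
\item[\textbf{A1.}] The polytope $X$ is nonempty, and $R(x)\ne\emptyset$ for all $x\in X$.
\end{itemize}
We do not require $Y(x)$ to be bounded. After parameterizing the affine hull of $X$, we may assume that $X$ is full-dimensional. With a threshold $\alpha_1$ for the objective, the optimistic and pessimistic decision problems are
\begin{align*}
[\textbf{OBLP}]:\quad&\exists\, z=(x,u)\in Z\ \ \exists\, y\in R(x):\quad a_j^\top z+g_j^\top y\le\alpha_j,\quad j=1,\dots,L,\\
[\textbf{PBLP}]:\quad&\exists\, z=(x,u)\in Z\ \ \forall\, y\in R(x):\quad a_j^\top z+g_j^\top y\le\alpha_j,\quad j=1,\dots,L.
\end{align*}

Let $f$ be a maximum of finitely many affine functions on a full-dimensional polyhedron. Write $f=\max\{\ell_1,\dots,\ell_N\}$ with $N$ minimal, and put $\#f:=N$. The \emph{pieces} $\{f=\ell_i\}$ are the full-dimensional cells of a polyhedral subdivision of the domain, and the gradients of the $\ell_i$ are distinct. Let $\varphi_c$ and $R_c$ be defined by~\eqref{eq:follower} with the cost $c$ in place of $d$. We use four elementary facts, in which all value functions are finite.
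\begin{itemize}
\item[(P1)] $\#f$ is the least number of convex sets that cover the domain and on each of which $f$ is affine. In particular, composing $f$ with an affine map into its domain does not increase $\#f$.
\item[(P2)] A sum of convex functions is affine on a convex set if and only if every summand is.
\item[(P3)] $\varphi_c$ is affine on a convex set $C$ if and only if $\{(x,y):x\in C,\ y\in R_c(x)\}$ is convex.
\item[(P4)] If $f=\varphi_{c_1}+\dots+\varphi_{c_L}$ with rational costs, then each $\ell_i$ has polynomial encoding length, and each piece contains a ball of radius $2^{-\poly}$.
\end{itemize}
For (P4), note that $\ell_i(x)=\sum_j(Ax-h)^\top\lambda^j$, where the $\lambda^j$ are vertices of the dual feasible sets. Each piece is therefore a full-dimensional polytope defined by inequalities of polynomial length, and its vertices have polynomial length~\cite[Theorem~10.2]{Schrijver}.

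Call $c$ a \emph{tie-breaking cost} if $\emptyset\ne R_c(x)\subseteq R(x)$ for all $x\in X$. Define
\begin{equation}\label{eq:NL}
N(F):=\#\varphi,\qquad N_L(F):=\max\big\{\#(\varphi_{c_1}+\dots+\varphi_{c_L}):\ c_1,\dots,c_L\text{ tie-breaking}\big\}.
\end{equation}
Then $N(F)\le N_1(F)\le N_2(F)\le\cdots$. If $R(x)$ is always a single point, all these numbers are equal by (P1)--(P3). The next lemma is standard; for part~(b), see also~\cite[Lemma~6]{SC}.

\begin{lemma}\label{lem:cost}
\textup{(a)} For every real $c$ there is a rational $c'$ of length $\poly(\langle G\rangle)$ with $R_{c'}(x)=R_c(x)$ for all $x$.
\textup{(b)} Given rational $c^0,\dots,c^q$, one can compute in polynomial time a cost $c$ such that, for all $x$, the set $R_c(x)$ consists of the lexicographic minimizers of $(c^{0\top}y,\dots,c^{q\top}y)$ over $Y(x)$.
\end{lemma}
\begin{proof}
The cone of feasible directions at any $y\in Y(x)$ is defined by a subsystem of $Gw\le0$, $w\ge0$. It is therefore generated by vectors of $T=\mathbb Z^n\cap[-\Delta,\Delta]^n$, where $\Delta=2^{\poly(\langle G\rangle)}$. So $y$ is optimal, or lexicographically optimal, if and only if no feasible direction in $T$ improves it.

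For (a), require $c'^\top w\ge1$, $=0$ or $\le-1$ according to the sign of $c^\top w$, for all $w\in T$. A multiple of $c$ solves this system, and each constraint has polynomial length. Hence there is a solution of polynomial length. For (b), take $c=\sum_i\varepsilon^ic^i$ with $\varepsilon=2^{-\poly}$ so small that, for all $w\in T$, the sign of $c^\top w$ is that of the first nonzero $c^{i\top}w$.
\end{proof}

By Lemma~\ref{lem:cost}(a) and (P1)--(P3), the maximum in~\eqref{eq:NL} is attained by costs of length $\poly(\langle G\rangle)$.

\subsection{Solvability by Enumeration}

The upper bound combines two known ideas. We use one copy of the follower for each pessimistic constraint~\cite{Henke,Zeng}, and we traverse the pieces of a multiparametric linear program~\cite{Gal}.

\begin{theorem}\label{thm:alg}
Under Assumption~\textbf{\textup{A1}}, \textup{[\textbf{PBLP}]} can be decided in time $N_L(F)\cdot\poly$, and \textup{[\textbf{OBLP}]} in time $N_1(F)\cdot\poly$. If the affine functions $\ell_i$ of $\varphi$ are given, then \textup{[\textbf{OBLP}]} can be decided in time $N(F)\cdot\poly$.
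\end{theorem}
\begin{proof}
We have $y\in R(x)$ if and only if $y\in Y(x)$ and $d^\top y\le\ell_i(x)$ for some $i$. This gives the last statement.

Consider [\textbf{PBLP}]. The recession cone of $R(x)$ does not depend on $x$. If some $g_j^\top y$ is unbounded above on it, the answer is ``no''. Otherwise, apply Lemma~\ref{lem:cost}(b) to $(d,-g_j,e_1,\dots,e_n)$. We obtain a tie-breaking cost $c_j$ for which $R_{c_j}(x)$ is a single point $y^j(x)$, and this point maximizes $g_j^\top y$ over $R(x)$. The function $f=\sum_j\varphi_{c_j}$ has at most $N_L(F)$ pieces. By (P2) and (P3), all the maps $y^j$ are affine on each piece. On one piece, [\textbf{PBLP}] is thus the linear system $z\in Z$, $a_j^\top z+g_j^\top y^j(x)\le\alpha_j$ for $j=1,\dots,L$.

It remains to list the pieces and these maps in polynomial time per piece. Suppose we know an interior point of a piece $P$. Optimal dual solutions at this point give the affine function $\ell$ of $P$, which we store in lowest terms. Since $f\ge\ell$ on $X$, the polyhedron
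\[
\Big\{(x,y^1,\dots,y^L):\ x\in X,\ y^j\in Y(x)\text{ for all }j,\ \textstyle\sum_jc_j^\top y^j=\ell(x)\Big\}
\]
is the graph of $(y^1,\dots,y^L)$ over $P$. Its affine hull gives affine maps $\hat y^j$ that agree with $y^j$ on $P$. The identity $\sum_jc_j^\top\hat y^j=\ell$ holds everywhere, so
\[
P=\{x\in X:\hat y^j(x)\in Y(x)\text{ for all }j\}.
\]
This description has polynomial size. For each facet of $P$ that is not in the boundary of $X$, compute a relative interior point $x^0$ and an outer normal $\nu$. Exactly one other piece contains this facet. By (P4), $x^0+\eta\nu$ is interior to that piece for $\eta=2^{-\poly}$. Similarly, if $x^0$ is an interior point of $X$ of polynomial length, then $x^0+(\eta,\eta^2,\dots,\eta^p)$ is interior to some piece. The adjacency graph of the pieces is connected, so a graph search finds them all.

For [\textbf{OBLP}], run the same search with one cost, obtained from $(d,e_1,\dots,e_n)$. On each piece, $R(x)=\{y\in Y(x):d^\top y\le d^\top\hat y^1(x)\}$, and the problem is again a linear system.
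\end{proof}

\subsection{Hardness Results}

To match Theorem~\ref{thm:alg}, we must extract binary variables from a function $f$ about which we know only the number of pieces. A leader can impose any number of \emph{upper} bounds on values of $f$ by exhibiting feasible solutions. The follower supplies a \emph{lower} bound at a single point $x$. The next lemma shows that this suffices to read all binary digits of a directional derivative of $f$ at $x$. Convexity forces each digit to be $0$ or $1$. For comparison, a purpose-built follower reads the digits of a leader variable in~\cite{SC}, and each binary variable uses its own coupling constraint in~\cite{KP}.

We use the McCormick inequalities~\cite{McCormick} $0\le w\le a$ and $a+b-1\le w\le b$ for $a,b\in[0,1]$. They are equivalent to $w=ab$ as soon as \emph{one} of $a$ and $b$ is binary.

\begin{lemma}\label{lem:digits}
Let $f=\varphi_{c_1}+\dots+\varphi_{c_L}$ be finite on $X$, with rational costs. One can compute in polynomial time a polyhedron $Q$ in variables $x\in X$, $t\in\R$, $\beta\in[0,1]^K$ and auxiliary variables such that:
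\begin{itemize}
\item[\textup{(a)}] every point of $Q$ satisfies $t\ge f(x)$;
\item[\textup{(b)}] every point of $Q$ with $t=f(x)$ has $\beta\in\{0,1\}^K$;
\item[\textup{(c)}] at least $\#f$ distinct vectors $\beta$ occur at points of $Q$ with $t=f(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
By (P4), we can compute from the input length an integer $\sigma$ with two properties. Every piece contains a ball of radius $2^{-\sigma}$. The numerators and denominators of the entries of all $\nabla\ell_i$ are at most $2^\sigma$ in absolute value. Put
\[
M=2^{3\sigma+3},\qquad v=2^{2\sigma+1}(1,M,\dots,M^{p-1})^\top,\qquad s_i=v^\top\nabla\ell_i .
\]
For $i\ne i'$, the nonzero entries of $\nabla\ell_i-\nabla\ell_{i'}$ have absolute values in $[2^{-2\sigma},2^{\sigma+1}]$. Isolating the last nonzero entry gives
\[
|s_i-s_{i'}|\ge2^{2\sigma+1}\Big(2^{-2\sigma}-\frac{2^{\sigma+1}}{M-1}\Big)\ge1 .
\]
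So the integers $\lfloor s_i\rfloor$ are distinct. Put $\varepsilon=2^{-p\sigma}$. The denominator of $s_i$ is at most $1/\varepsilon$. Hence $s_i<\theta$ implies $s_i\le\theta-\varepsilon$ for every integer $\theta$. Let $K$ be the least integer with $2^{K-1}>2^\sigma\|v\|_1$, so that $|s_i|<2^{K-1}$, and put $\eta=2^{-\sigma}/\|v\|_1$.

For $j=0,\dots,K-1$, write $\theta_j=-2^{K-1}+2^j+\sum_{l>j}2^l\beta_l$. Impose $f(x)\le t$ and, for every $j$,
\begin{align}
f\big(x-\eta\beta_jv\big)&\le t-\eta\beta_j\theta_j,\label{eq:left}\\
f\big(x+\eta(1-\beta_j)v\big)&\le t+\eta(1-\beta_j)(\theta_j-\varepsilon).\label{eq:right}
\end{align}
Each condition $f(x')\le t'$ stands for the linear constraints $x'\in X$, $y^1,\dots,y^L\in Y(x')$ and $\sum_ac_a^\top y^a\le t'$, with new variables $y^a$. Replace each product $\beta_j\beta_l$ with $l>j$ by a variable that satisfies the McCormick inequalities. This defines $Q$, and (a) is immediate.

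For (b), let $t=f(x)$ and argue by downward induction on $j$. If $\beta_l$ is binary for all $l>j$, then the products are exact, so \eqref{eq:left} and~\eqref{eq:right} hold as written for this $j$. If $0<\beta_j<1$, convexity of $f$ gives the contradiction
\[
\theta_j\le\frac{f(x)-f(x-\eta\beta_jv)}{\eta\beta_j}\le\frac{f(x+\eta(1-\beta_j)v)-f(x)}{\eta(1-\beta_j)}\le\theta_j-\varepsilon .
\]

For (c), let $x$ be the center of a ball of radius $2^{-\sigma}$ in the $i$-th piece. Then $f(x\pm\eta v)=f(x)\pm\eta s_i$. Let $t=f(x)$, and let $\beta$ be the binary expansion of $\lfloor s_i\rfloor+2^{K-1}$. Then $\beta_j=1$ if and only if $s_i\ge\theta_j$. If $\beta_j=1$, this inequality is~\eqref{eq:left}, and \eqref{eq:right} reads $f(x)\le t$. If $\beta_j=0$, then $s_i\le\theta_j-\varepsilon$, which is~\eqref{eq:right}, and \eqref{eq:left} reads $f(x)\le t$. Distinct pieces give distinct vectors $\beta$.
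\end{proof}

We do not know which vectors $\beta$ occur. Hashing, in the manner of~\cite{VV}, makes this irrelevant. The circuit is then evaluated by linear constraints in the usual way~\cite{BD,Valiant}. The leader's objective compares its own copy of $y$ with the follower's, as in~\cite[Theorem~5]{KP}.

\begin{theorem}\label{thm:hard}
There is a polynomial-time algorithm that maps a follower $F$ satisfying \textbf{\textup{A1}}, a string $\omega$ and a Boolean circuit $C$ with $k$ inputs to an instance of \textup{[\textbf{BLP}]} with follower $F$, and has the following properties.
\begin{itemize}
\item[\textup{(i)}] If $2^k\le N(F)$, there is an $\omega$ of length $\poly(\langle F\rangle)$ such that, for every $C$, the instance is zero-sum and has answer ``yes'' if and only if $C$ is satisfiable. Such an $\omega$ can be sampled in polynomial time with success probability at least $1-2^{-k}$.
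\item[\textup{(ii)}] If $2^k\le N_L(F)$, there is an $\omega$ of length $\poly(\langle F\rangle+L)$ such that, for every $C$, the instance has $L$ inequalities involving $y$, and its pessimistic version has answer ``yes'' if and only if $C$ is satisfiable.
\end{itemize}
\end{theorem}
\begin{proof}
In case (i), let $f=\varphi$. In case (ii), let $f=\sum_j\varphi_{c_j}$, where the $c_j$ are tie-breaking costs of polynomial length that attain $N_L(F)$; they are included in $\omega$. Construct $Q$ by Lemma~\ref{lem:digits}. Let $B\subseteq\{0,1\}^K$ be the set of vectors $\beta$ that occur with $t=f(x)$. Then $|B|\ge2^k$, and in particular $k\le K$.

Let $H:\mathbb F_2^K\to\mathbb F_2^k$ be a uniformly random affine map. Its values are uniform and pairwise independent. Fix $w\in\mathbb F_2^k$, and let $\xi$ count the $\beta\in B$ with $H(\beta)=w$. Then $\mu:=\mathbb E\xi\ge1$ and $\mathbb E\xi^2\le\mu^2+\mu$. By the Cauchy--Schwarz inequality, $\Pr(\xi>0)\ge\mu^2/(\mu^2+\mu)\ge1/2$. So for $2k$ independent maps,
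\[
H_1(B)\cup\dots\cup H_{2k}(B)=\mathbb F_2^k
\]
with probability at least $1-2^k2^{-2k}$. Include such maps in $\omega$. The circuit $C'(\beta)=\bigvee_aC(H_a(\beta))$ has polynomial size, and $C$ is satisfiable if and only if $C'(\beta)=1$ for some $\beta\in B$.

Write $C'$ with AND and NOT gates, and introduce a variable in $[0,1]$ for each gate. Impose the McCormick inequalities at AND gates and $w=1-a$ at a NOT gate with input $a$ and value $w$. For binary $\beta$, these constraints have a unique solution, and its output variable is $o=C'(\beta)$. Add them to $Q$ to obtain the leader's polyhedron. On it, $t\ge f(x)$ and $o\le1$. Therefore
\begin{equation}\label{eq:gap}
t+1-o\le f(x)
\end{equation}
holds if and only if $t=f(x)$ and $o=1$. So \eqref{eq:gap} can be achieved if and only if $C$ is satisfiable.

In case (i), \eqref{eq:gap} is the threshold condition $t+1-o-d^\top y\le0$ with $y\in R(x)$. In case (ii), add leader variables $t_1,\dots,t_L$ with $\sum_jt_j=t+1-o$, and require
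\[
t_j-c_j^\top y\le0\quad\text{for all }y\in R(x),\qquad j=1,\dots,L .
\]
Since $\emptyset\ne R_{c_j}(x)\subseteq R(x)\subseteq Y(x)$, the $j$-th requirement says $t_j\le\varphi_{c_j}(x)$. Such $t_j$ exist if and only if \eqref{eq:gap} holds.
\end{proof}

Theorem~\ref{thm:hard} is unconditional. The members of an arbitrary class of followers need not be constructible, so its consequences are stated under a nonuniform hypothesis.
\begin{itemize}
\item[$\mathbf H(\delta)$.] For some polynomial $q$, there is no algorithm with advice depending only on $k$ that, for infinitely many $k$, decides satisfiability of all circuits with $k$ inputs and at most $q(k)$ gates using at most $2^{\delta k}$ steps and advice bits.
\end{itemize}
The exponential time hypothesis~\cite{IP}, taken nonuniformly and for all large $k$, implies $\mathbf H(\delta)$ for some $\delta>0$. Its strong version implies $\mathbf H(\delta)$ for all $\delta<1$. An algorithm \emph{with preprocessing} receives an additional string of length $\poly(\langle F\rangle)$ that depends only on $F$.

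\begin{corollary}\label{cor:follower}
Assume $\mathbf H(\delta)$ with $\delta>0$, and restrict the follower to any class $\mathcal F$ satisfying \textbf{\textup{A1}}.
\begin{itemize}
\item[\textup{(i)}] \textup{[\textbf{OBLP}]} is polynomially solvable with preprocessing if and only if $N(F)$ is bounded on $\mathcal F$ by a polynomial in $\langle F\rangle$.
\item[\textup{(ii)}] \textup{[\textbf{PBLP}]} is polynomially solvable if and only if $N_L(F)$ is bounded on $\mathcal F$ by a polynomial in $\langle F\rangle+L$.
\end{itemize}
If the respective bound fails, then for $0\le\delta'<\delta$ no algorithm runs in time $N(F)^{\delta'}\poly$, respectively $N_L(F)^{\delta'}\poly$, even with preprocessing.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:alg}. In (i), the additional string lists the affine functions of $\varphi$. Necessity is the case $\delta'=0$ of the last statement, which we now prove.

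Suppose the bound in (ii) fails. For every integer $a$ there are $F\in\mathcal F$ and $L$ with $N_L(F)\ge(\langle F\rangle+L)^a$. Put $k=\lfloor\log_2N_L(F)\rfloor$. As $a\to\infty$, we have $k\to\infty$ and $\langle F\rangle+L=2^{o(k)}$. Use $F$, its preprocessing string and the string $\omega$ of Theorem~\ref{thm:hard}(ii) as advice. An algorithm with running time $N_L(F)^{\delta'}\poly$ then decides the circuits in $\mathbf H(\delta)$ in time $2^{\delta'k+o(k)}$ with $2^{o(k)}$ advice bits. This contradicts $\mathbf H(\delta)$. The proof for (i) is the same, using Theorem~\ref{thm:hard}(i).
\end{proof}

\section{Complexity for a Prescribed Constraint Matrix}\label{sec:matrix}

We now prescribe only $G$. Let $\Gamma=\{Gy+s:y\ge0,\ s\ge0\}$ be the cone of feasible right-hand sides, and let
\[
\Lambda(c):=\{\lambda\in\R^m_+:G^\top\lambda+c\ge0\}.
\]
If $\Lambda(c)\ne\emptyset$, then for $b\in\Gamma$,
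\[
v_c(b):=\min\{c^\top y:Gy\le b,\ y\ge0\}=\max\{-b^\top\lambda:\lambda\in\Lambda(c)\}.
\]
Let $\tau_L(G)$ be the maximum of $\#(v_{c_1}+\dots+v_{c_L})$ over all such real costs. It is nondecreasing in $L$ and invariant under positive scaling of rows.

\begin{lemma}\label{lem:tau}
\textup{(a)} Every follower with matrix $G$ has $N_L(F)\le\tau_L(G)$. There are followers $F$ and $F'$ with matrix $G$ and length $\poly(\langle G\rangle)$ such that $N_L(F)=\tau_L(G)$ and $N(F')=\tau_1(G)$.
\textup{(b)} $\tau_1(G)$ is the largest number of vertices of a polyhedron $\Lambda(c)$.
\textup{(c)} If $G'$ is a submatrix of $G$, then $\tau_L(G')\le\tau_L(G)$.
\end{lemma}
\begin{proof}
(a) The inequality follows from $\varphi_c(x)=v_c(h-Ax)$ and (P1). For equality, take $X=[0,1]^{n+m}$, $h=0$ and $A=-[\,G\ \ I\,]$. The map $x\mapsto-Ax$ is onto $\R^m$ and sends the open orthant onto the interior of $\Gamma$. The pieces of $\sum_jv_{c_j}$ are full-dimensional cones, so each gives a different piece of $\sum_j\varphi_{c_j}$. For $F$, take $d=0$, so that every cost with $\Lambda(c)\ne\emptyset$ is tie-breaking. For $F'$, take a cost $d$ attaining $\tau_1(G)$ and shorten it by Lemma~\ref{lem:cost}(a).

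(b) Each vertex of $\Lambda(c)$ is the unique maximizer of $-b^\top\lambda$ for an open set of vectors $b$. These lie in $\Gamma$ by duality. So the vertices correspond to the pieces of $v_c$.

(c) Take the follower from (a) for $G'$, with costs attaining $\tau_L(G')$. Give the other columns of $G$ large costs and the other rows large constant right-hand sides. The basic optimal primal and dual solutions are bounded over $X$. Padded with zeros, they remain feasible, so the value functions are unchanged. Now apply (P1).
\end{proof}

By Lemma~\ref{lem:tau}(a), we may use real data freely when we bound $\tau_L(G)$ from below.

\subsection{Polynomial-Time Solvability}

The following theorem extends Theorems~1 and~2 of~\cite{KP}. Its second part uses a hyperplane arrangement, as is done there. The algorithm of Theorem~\ref{thm:alg} does not need to know $\rho(G)$ or a decomposition that attains it.

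\begin{theorem}\label{thm:upper}
For every $m\times n$ matrix $G$ with $\rho=\rho(G)$ and $\kappa=\kappa(G)$, and for every $L$,
\[
\tau_1(G)\le(m+n+1)^{3\rho},\qquad\tau_L(G)\le(m+n+1)^{\kappa^2+\kappa}.
\]
Hence \textup{[\textbf{OBLP}]} is polynomially solvable for bounded $\rho$, and \textup{[\textbf{PBLP}]} for bounded $\kappa$.
\end{theorem}
\begin{proof}
We use the standard bounds that $q$ affine functions on $\R^r$ have at most $(2q+1)^r$ sign patterns, and that $q$ hyperplanes cut $\R^r$ into at most $(q+1)^r$ full-dimensional cells.

Write $G=S+UV^\top$, where all columns of $S$ are slack-like and $U$ has $\rho$ columns. Put $\mu=U^\top\lambda\in\R^\rho$. The $j$-th inequality of $G^\top\lambda+c\ge0$ has the form $\lambda_i\ge\ell_j(\mu)$ if $S_{ij}>0$, and the form $0\ge\ell_j(\mu)$ if column $j$ of $S$ is zero. Here $\ell_j$ is affine. With $\ell_0=0$, nonnegativity reads $\lambda_i\ge\ell_0(\mu)$.

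At a vertex of $\Lambda(c)$, call $i$ \emph{free} if none of the inequalities $\lambda_i\ge\ell_j(\mu)$ is tight. At most $\rho$ indices are free. Otherwise some nonzero vector in $\ker U^\top$ is supported on free indices, and the vertex can be moved along it in both directions. The free indices and the signs of the $\binom{n+1}2$ differences $\ell_j(\mu)-\ell_{j'}(\mu)$ determine the tight inequalities, and hence the vertex. So there are at most $(m+1)^\rho(n+1)^{2\rho}$ vertices. Lemma~\ref{lem:tau}(b) gives the first bound.

For the second bound, we cover $\Gamma$ by convex sets on which \emph{all} functions $v_c$ are linear. Let $G'$ consist of the columns that are not slack-like, with variables $y'$. For fixed $y'$ with $G'y'\le b$, the least cost of the other variables is $\pi^\top(b-G'y')$. Here $\pi_i$ is the minimum of $0$ and the ratios $c_j/G_{ij}$ over slack-like columns $j$ with $G_{ij}>0$. Thus $v_c$ differs by a linear function from a value function of $G'$. If $\kappa=0$, it is linear.

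Otherwise, scale the nonzero rows of $G'$ so that they form $\kappa$ classes of equal rows. Only the smallest right-hand side in each class matters. Fixing a row that attains it in each class gives at most $m^\kappa$ convex regions. On each region we are left with the value function of a matrix $\bar G$ with $\kappa$ rows. The columns of $[\,\bar G\ \ I\,]$ span at most $(m+n)^{\kappa-1}$ hyperplanes. Every basis cone is a union of closed cells of their arrangement, and hence so is the cone of feasible right-hand sides. A primal and dual feasible basis at an interior point of a cell is therefore optimal on the whole cell. So every value function of $\bar G$ is linear on each such cell. By (P1),
\[
\tau_L(G)\le m^\kappa\big((m+n)^{\kappa-1}+1\big)^\kappa\le(m+n+1)^{\kappa^2+\kappa}.
\]
The last statement follows from Lemma~\ref{lem:tau}(a) and Theorem~\ref{thm:alg}.
\end{proof}

\subsection{Hardness Results}

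We first describe two structures, one dense and one sparse, that force exponentially many dual vertices. We then show that a matrix containing neither has small $\rho$.

The dense case asks for a point that lies in many simplicial cones, as in the first selection lemma~\cite{Barany}. We use the rescaling of Barthe~\cite{Barthe} and Forster~\cite{Forster}, followed by Gaussian averaging. For a different use of Gaussian measure to count vertices, see~\cite{Barvinok}.

\begin{lemma}\label{lem:dense}
If the rows of a $16k\times k$ matrix $G$ can be partitioned into $16$ bases of $\R^k$, then $\tau_1(G)\ge2^k$.
\end{lemma}
\begin{proof}
For $s\in\R^{16k}$, put
\[
M(s)=\sum_i\exp(s_i)\,G_i^\top G_i,\qquad\psi(s)=\log\det M(s)-\frac1{16}\sum_is_i .
\]
For each of the $16$ bases $I$, the Cauchy--Binet formula gives $\log\det M(s)\ge\sum_{i\in I}s_i+2\log|\det G_I|$. Averaging these inequalities shows that $\psi$ is bounded below. Fix $\varepsilon>0$, and let $s$ minimize $\psi(s)+\varepsilon\sqrt{1+\|s\|^2}$. Then $\|\nabla\psi(s)\|\le\varepsilon$. The vectors $w_i=\exp(s_i/2)M(s)^{-1/2}G_i^\top$ satisfy
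\[
\sum_iw_iw_i^\top=I_k,\qquad\|w_i\|^2=\tfrac1{16}+\partial_i\psi(s)\le\zeta:=\tfrac1{16}+\varepsilon .
\]
For a set $B$ of $k$ rows, let $W_B$ have columns $w_i$, $i\in B$. We have $\sum_B(\det W_B)^2=1$ by Cauchy--Binet and $|\det W_B|\le\zeta^{k/2}$ by Hadamard's inequality. So $\sum_B|\det W_B|\ge\zeta^{-k/2}$. Also $\|W_Bz\|\le\|z\|$ for all $z$. If $W_B$ is nonsingular, a standard Gaussian vector lies in the interior of the cone of its columns with probability
\[
\frac{|\det W_B|}{(2\pi)^{k/2}}\int_{\R^k_+}\exp\big(-\|W_Bz\|^2/2\big)\,dz\ \ge\ 2^{-k}|\det W_B| .
\]
Hence some point $\xi$ lies in the interior of at least $(2\sqrt\zeta)^{-k}$ of these cones. Put $c=-M(s)^{1/2}\xi$. For each such $B$, there is a $\lambda\ge0$ with support exactly $B$ and $G^\top\lambda+c=0$. These points are distinct vertices of $\Lambda(c)$. Letting $\varepsilon\to0$ gives $\tau_1(G)\ge2^k$.
\end{proof}

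In the sparse case, the dual polyhedron would have a cube as a face, but for a perturbation of low rank. We find the cube in a section of small codimension instead.

\begin{lemma}\label{lem:sparse}
Let $G=S+D$ with $\rank D\le r$, where $r\ge1$. Suppose that $S$ has $8r$ columns that are not slack-like and have pairwise disjoint supports. Then $G$ has a submatrix $G'$ with $8r$ columns, at most $16r$ rows, and $\tau_1(G')\ge2^r$.
\end{lemma}
\begin{proof}
Each of these columns has a negative entry or two positive entries. Keep only these columns, and keep one or two such rows for each. After positive scaling of rows, $S$ is block diagonal with blocks $(-1)$ and $(1,1)^\top$. If block $j$ has one row $i$, put $u^j=w^j=e_i$. If it has two rows $i,i'$, put $u^j=e_i+e_{i'}$ and $w^j=e_i-e_{i'}$.

The subspace $T=\{t\in\R^{8r}:D^\top\sum_jt_jw^j=0\}$ has dimension at least $7r$. Choose coordinates $J$ such that $t\mapsto t_J$ is a bijection from $T$ to $\R^J$. Put $a_j=1$ for $j\in J$. Choose the other $a_j>0$ so large that this bijection maps $C=\{t\in T:|t_j|\le a_j\text{ for all }j\}$ onto $[-1,1]^J$. Define
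\[
\lambda^0=\sum_ja_ju^j,\qquad E=\lambda^0+\ker D^\top,\qquad c_j=-(D^\top\lambda^0)_j\pm2a_j,
\]
with the plus sign for blocks with one row. On $E$, the constraints of $\Lambda(c)$ are $0\le\lambda_i\le2a_j$ for a block with one row. For a block with two rows they are $\lambda_i,\lambda_{i'}\ge0$ and $\lambda_i+\lambda_{i'}\ge2a_j$. The face of $\Lambda(c)\cap E$ on which all inequalities of the last kind are tight is $\{\lambda^0+\sum_jt_jw^j:t\in C\}$. Hence $\Lambda(c)\cap E$ has at least $2^{7r}$ vertices.

Replace $c$ by a generic $c'\ge c$ close to $c$. Then the tight constraints at every point of $\Lambda(c')$ are linearly independent. Moreover, $\Lambda(c')\cap E$ still has at least $2^{7r}$ vertices. Indeed, each old vertex is the unique minimizer of some linear function. The relaxed linear program is feasible and bounded, and its optimal vertices converge to the old vertex as $c'\to c$.

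Let $\lambda$ be a vertex of $\Lambda(c')\cap E$, and let $\Phi$ be the smallest face of $\Lambda(c')$ that contains it. The affine hull of $\Phi$ meets $E$ only in $\lambda$. So $\Phi$ determines $\lambda$, and $\dim\Phi\le r$. Every face of $\Lambda(c')$ contains a vertex, and every vertex lies in at most $\sum_{i\le r}\binom{16r}i\le(16\mathrm e)^r\le2^{6r}$ faces of dimension at most $r$. Therefore $\Lambda(c')$ has at least $2^r$ vertices.
\end{proof}

Put $\gamma=17\cdot121^{15}$. We have not tried to optimize this constant.

\begin{theorem}\label{thm:rho}
Let $k\ge1$. If $\rho(G)>\gamma k$, then $G$ has a submatrix $G'$ with at most $\gamma k$ rows and at most $\gamma k$ columns such that $\tau_1(G')\ge2^k$.
\end{theorem}
\begin{proof}
Suppose there is no such submatrix. Choose a set $J$ of at most $k$ columns, as large as possible, for which there are disjoint row sets $I_1,\dots,I_{16}$ with all $G_{I_aJ}$ square and nonsingular. The empty set is allowed. By Lemma~\ref{lem:dense}, $|J|<k$. Put $I=\bigcup_aI_a$.

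For a column $j\notin J$ and $a=1,\dots,16$, consider the residual
\[
z^a=G_{\cdot j}-G_{\cdot J}\,G_{I_aJ}^{-1}\,G_{I_aj}.
\]
For $i\notin I$, the submatrix with rows $I_a\cup\{i\}$ and columns $J\cup\{j\}$ has determinant $\pm z^a_i\det G_{I_aJ}$. If every $z^a$ had at least $16$ nonzero entries outside $I$, we could add a different row to each $I_a$ and enlarge $J$. So some $z^a$ has at most $15$ nonzero entries outside $I$. Let column $j$ of $S$ be this residual with its entries in $I$ set to zero, and let the columns of $S$ in $J$ be zero. The columns of $D=G-S$ lie in the span of the columns of $G_{\cdot J}$ and the vectors $e_i$, $i\in I$. Thus $\rank D\le17k$.

Put $r_t=17k\cdot121^t$. We claim that for $t=0,\dots,15$ there is a decomposition $G=S+D$ with $\rank D\le r_t$ in which every column of $S$ is slack-like or has at most $15-t$ nonzero entries. We have shown this for $t=0$. Given the decomposition for some $t<15$, take a maximal family of columns of $S$ that are not slack-like and have pairwise disjoint supports. Since $r_t\ge k$ and $16r_t\le\gamma k$, Lemma~\ref{lem:sparse} shows that the family has fewer than $8r_t$ members. Their supports cover at most $120r_t$ rows. By maximality, every column of $S$ that is not slack-like has a nonzero entry in one of these rows. Move these rows of $S$ into $D$. Slack-like columns stay slack-like, every other column loses a nonzero entry, and $\rank D\le121r_t$. This proves the claim.

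For $t=15$, all columns of $S$ are slack-like. Hence $\rho(G)\le r_{15}=\gamma k$, a contradiction.
\end{proof}

In the pessimistic case there are two further obstructions. Both come from faces of the follower's feasible set that appear and disappear independently of one another.

\begin{lemma}\label{lem:faces}
Let $b:[-1,1]^k\to\Gamma$ be affine, and let $T_1,\dots,T_k$ be sets of inequalities of the system $Gy\le b(x)$, $y\ge0$. Suppose that, for all $j$ and $x$, the system has a solution at which $T_j$ is tight if and only if $x_j\le0$. Then $\tau_k(G)\ge2^k$.
\end{lemma}
\begin{proof}
Let $f_j(x)$ be the least total slack of the inequalities in $T_j$ over all solutions. It differs by an affine function from $v_{c_j}(b(x))$ for some cost $c_j$. So $f=\sum_jf_j$ has at most $\tau_k(G)$ pieces, by (P1). The function $f_j$ vanishes exactly where $x_j\le0$, and it is affine on each piece of $f$. If a piece contains a point with $x_j<0$, then $f_j$ vanishes on an open subset of that piece, and hence on all of it. Every piece therefore lies in one closed orthant, and $\#f\ge2^k$.
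\end{proof}

The first obstruction below is a knapsack-type structure. The second consists of many distinct rows in a space of small dimension; the moment curve used in~\cite[Theorem~3]{KP} is an example.

\begin{theorem}\label{thm:kappa}
Let $k\ge1$. If $\kappa(G)\ge10\gamma k^2$, then $G$ has a submatrix $G'$ with at most $5\gamma k^2$ rows and at most $5\gamma k^2$ columns such that $\tau_k(G')\ge2^k$.
\end{theorem}
\begin{proof}
Delete the slack-like columns of $G$, which does not change $\kappa(G)$. By Theorem~\ref{thm:rho} and $\tau_k\ge\tau_1$, we may assume that $\rho:=\rho(G)\le\gamma k$. Write $G=S+D$, where $\rank D=\rho$ and all columns of $S$ are slack-like. No column of $G$ is slack-like, so every column of $D$ is nonzero.

\emph{Case 1: $S$ has at least $2\rho+k$ nonzero rows.} Let $I_0$ be a set of $\rho$ rows that span the row space of $D$. Choose $\rho+k$ nonzero rows of $S$ outside $I_0$, and choose one positive entry in each. These entries lie in distinct columns. Let $J$ be the set of these columns, and let $i(j)$ be the row chosen with column $j$. Then $S_{I_0J}=0$, so $G_{I_0J}=D_{I_0J}$, and all columns of this matrix are nonzero. Let $J_0$ be a column basis of it. Take $k$ further columns of $J$ and number them $1,\dots,k$. Keep only these columns and $J_0$, together with the rows $I_0$ and the corresponding rows $i(j)$. Let $V$ denote the remaining part of $G_{I_0J}$.

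For $j=1,\dots,k$, there is a $w^j\in\ker V$ supported on $J_0\cup\{j\}$ with $w^j_j>0$. Its restriction to $J_0$ is nonzero, and we scale it so that $\|w^j_{J_0}\|_\infty=1$. Let $y^0$ be the indicator vector of $J_0$. Put $u_j=2$ for $j\in J_0$ and $u_j=(1+x_j)w^j_j$ for $j=1,\dots,k$. Define $b(x)$ by
\[
b_{I_0}=Vy^0,\qquad b_{i(j)}=D_{i(j)}y^0+S_{i(j)j}\,u_j .
\]
If the rows $I_0$ are tight at $y$, then $Dy=Dy^0$, and row $i(j)$ reads $y_j\le u_j$. In particular, $y^0$ is feasible for all $x\in[-1,1]^k$. Let $T_j$ consist of the rows $I_0$, the row $i(j)$, and the inequalities $y_l\ge0$ for $l\in\{1,\dots,k\}\setminus\{j\}$. The only point at which $T_j$ is tight is $y^0+(1+x_j)w^j$. It is feasible if and only if its coordinates in $J_0$ lie in $[0,2]$, that is, if and only if $x_j\le0$. Lemma~\ref{lem:faces} applies. The submatrix has at most $2\rho+k$ rows and at most $\rho+k$ columns.

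\emph{Case 2: $S$ has fewer than $2\rho+k$ nonzero rows.} Then $r:=\rank G<3\rho+k$, so $k(r+1)\le5\gamma k^2$ and $\kappa(G)\ge2k(r+1)$. Keep only a column basis of $G$. This preserves all linear relations among the rows. So there are $2k(r+1)$ nonzero rows, no two of which are positive multiples of each other. For a generic $u\in\R^r$ or its negative, at least half of them satisfy $G_iu>0$. Keep $k(r+1)$ such rows and scale them so that $G_iu=1$.

These rows are distinct, so the numbers $G_iw$ are distinct for a generic $w$. Sort the rows by increasing $G_iw$, and split them into consecutive blocks $B_1,\dots,B_k$ of size $r+1$. Choose $\theta_j$ strictly between the values on $B_j$ and those on $B_{j+1}$. Define $y^{j+1}=y^j+w-\theta_ju$, with $y^1$ so large that $y^1,\dots,y^k$ are strictly positive. Since
\[
G_i(y^{j+1}-y^j)=G_iw-\theta_j ,
\]
the sequence $G_iy^1,\dots,G_iy^k$ has its unique maximum at the index of the block that contains $i$. Let $b^0_i$ be this maximum. Then $y^j$ satisfies $Gy\le b^0$, and exactly the rows $B_j$ are tight at $y^j$.

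Each block contains a row $i_j$ that is a linear combination of its other rows. Put
\[
b(x)=b^0-\eta\sum_jx_je_{i_j},\qquad T_j=B_j\setminus\{i_j\},
\]
with $\eta>0$ small. The point $y^1-\eta u$ is feasible for all $x\in[-1,1]^k$. If $T_j$ is tight at a feasible point $y$, then $G_{i_j}y=G_{i_j}y^j=b^0_{i_j}$, which forces $x_j\le0$. Conversely, if $x_j\le0$, then $y^j$ is feasible and $T_j$ is tight at $y^j$. Lemma~\ref{lem:faces} applies again.
\end{proof}

A class of matrices can be easy merely because its entries are so long that they pad the input. The following assumption on a class $\mathcal G$ excludes this.
\begin{itemize}
\item[\textbf{A2.}] There is a polynomial $q$ such that, whenever $\mathcal G$ contains a matrix with $\rho\ge k$, it contains one whose entries have encoding length at most $q(k)$. The same holds for $\kappa$.
\end{itemize}
It holds, for example, for every class with entries from a finite set, and for the class of all matrices with at most a given number of rows or of columns. A \emph{nonuniform reduction} is a polynomial-time many-one reduction with polynomial advice. A problem that is $\mathrm{NP}$-hard under such reductions is not in $\mathrm P$ unless $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$.

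\begin{corollary}\label{cor:matrix}
Let $\mathcal G$ be a class of rational matrices that is closed under taking submatrices and satisfies \textbf{\textup{A2}}. Consider the instances with $G\in\mathcal G$ that satisfy \textbf{\textup{A1}}.
\begin{itemize}
\item[\textup{(i)}] \textup{[\textbf{OBLP}]} is polynomially solvable if $\rho$ is bounded on $\mathcal G$. Otherwise it is $\mathrm{NP}$-hard under nonuniform reductions, even for zero-sum instances.
\item[\textup{(ii)}] \textup{[\textbf{PBLP}]} is polynomially solvable if $\kappa$ is bounded on $\mathcal G$. Otherwise it is $\mathrm{NP}$-hard under nonuniform reductions.
\end{itemize}
\end{corollary}
\begin{proof}
The positive statements are in Theorem~\ref{thm:upper}. Suppose that $\rho$ is unbounded. For each $k$, Assumption~\textbf{A2} and Theorem~\ref{thm:rho} give a matrix $G'\in\mathcal G$ whose length is polynomial in $k$ and for which $\tau_1(G')\ge2^k$. Lemma~\ref{lem:tau}(a) gives a follower $F$ with this matrix, polynomial length and $N(F)\ge2^k$. With $F$ and $\omega$ as advice, Theorem~\ref{thm:hard}(i) reduces satisfiability of circuits with $k$ inputs to zero-sum instances. If $\kappa$ is unbounded, use Theorem~\ref{thm:kappa} and Theorem~\ref{thm:hard}(ii) with $L=k$.
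\end{proof}

\section{Conclusion}\label{sec:conclusion}

Against an unrestricted leader, the difficulty of a linear follower is measured by one count: the number of pieces of its value function, refined by tie-breaking rules in the pessimistic case. Enumeration attains this count, and every follower can be used to encode an exhaustive search of the same size. When only the constraint matrix is prescribed, the two counts are governed by $\rho$ and $\kappa$. The separation found by Ketkov and Prokopyev is one case of the general rule that $\rho$ is bounded and $\kappa$ is not.

Three questions remain. First, the bounds $2^{\Omega(\sqrt\kappa)}$ and $(m+n)^{O(\kappa^2)}$ leave a polynomial gap in the exponent. Second, our reductions for general classes are nonuniform, and we do not know whether the advice in Corollary~\ref{cor:matrix} can be removed for matrices with entries from a finite set. Third, Lemma~\ref{lem:digits} needs linear certificates for upper bounds on the value function. It therefore does not apply to convex quadratic followers, for which a corresponding criterion is open.

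\end{document}
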